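# A Short Proof of Safety and Global Optimality for GoSafe

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns from experiments has to respect its safety constraints while it learns. The GoSafe algorithm of Baumann, Marco, Turchetta, and Trimpe does so even when it searches beyond its initial safe region, and it finds an $\epsilon$-optimal policy in a globally reachable set. The original proof of these guarantees uses seventeen lemmas and imports several more from the analysis of SafeOpt. We give a proof with four short lemmas, whose only external ingredient is the standard confidence bound for ridge regression. A counting argument produces an iteration in which the algorithm has nothing to do, and optimality can be read off from that iteration. We also obtain an explicit iteration bound and correct the confidence parameter for small noise levels.

## I. Introduction

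Tuning a controller on hardware means trying parameters whose effect is not yet known. SafeOpt [2], [3] limits the risk by trying only parameters that earlier measurements certify as safe, which confines it to the region around its starting point. GoSafe [1] also learns from which states a known controller can take over. It can then try uncertified parameters and switch to a backup before the state leaves the certified region.

The main result of [1] is that this procedure is safe and converges to the optimum within a set $\bar R_\epsilon(S_0)$ of reachable policies. Its proof cuts the run into phases with a constant safe set. It shows that the candidate sets shrink within a phase, that the largest uncertainty decays, and that the safe set must then grow, with separate arguments for local and global exploration. We show that this phase analysis can be dropped.

**Contributions.** We prove Theorems 1 and 2 and Corollary 1 of [1]. Call an iteration *idle* if it neither runs an experiment nor enlarges the safe set. Only $O(\ln n)$ of the first $n$ iterations can fail to be idle, and at an idle iteration the safe set contains $\bar R_\epsilon(S_0)$. The argument needs no nestedness of candidate sets, no bound on sums of posterior variances, and no monotonicity of reachability operators. Two details of [1] need care: the constant in the confidence parameter and the timing of the safe set update. We address them in Sec. IV-C and show in Sec. V that the optimality claim is false otherwise.

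**Related work.** To our knowledge, [1] contains the only earlier proof of these theorems. Its phase argument comes from Sui et al. [2] and Berkenkamp et al. [3], as do the inequalities for expanders and maximizers that we use in Lemma 4 and in the final step. The safety margin, the continuity argument of Lemma 2, and property (5) are reformulated from [1, Assumption 2, Lems. 2 and 10].

Later work treats other algorithms. GoSafeOpt [4] uses a different backup mechanism. The analysis of CoLSafe [5] counts visits on a finite domain for a Nadaraya–Watson estimator, but keeps the phases. Closest to our counting argument is Prajapat et al. [6, Thm. 1], who bound the number of samples of width at least $\epsilon$ over a whole run through the information capacity. We borrow the idea of counting over the whole run, carry it out by pigeonhole, and extend it to interrupted experiments, which give no data and may be retried. The confidence bound is due to Abbasi-Yadkori et al. [7]. Its dependence on the regularizer is discussed by Fiedler et al. [9].

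## II. Problem Setting

We work in the setting of [1]. A parameter $a$ from a finite set $\mathcal A$ determines a closed-loop system

$$\mathrm dx(t)=z\big(x(t),\pi(x(t);a)\big)\,\mathrm dt, \tag{1}$$

which has unique continuous solutions in a bounded state space $\mathcal X$. A state $x$ is *safe* if $\bar g_i(x)\ge0$ for all $i\in\mathcal I_g=\{1,\dots,q\}$. For the solution started at $x$, the reward is $f(a,x)$, and $g_i(a,x)=\inf_{t\ge0}\bar g_i(x(t))$. We want to maximize $f(\cdot,x_0)$ for a nominal state $x_0$ while visiting only safe states. Writing $\|\cdot\|$ for the $1$-norm, we assume

$$|g_i(a,x)-g_i(a',x')|\le L_{\mathrm a}\|a-a'\|+L_{\mathrm x}\|x-x'\|. \tag{2}$$

Fix $\mu>0$ and a finite grid $\mathcal X_\mu\subseteq\mathcal X$ containing $x_0$, such that every $x\in\mathcal X$ is within distance $\mu$ of its nearest grid point $[x]_\mu$. We call $p=(a,y)\in\mathcal D=\mathcal A\times\mathcal X_\mu$ a *pair*, and a *nominal* pair if $y=x_0$. Its *trace* is $\xi(p)=\{[x(t)]_\mu:t\ge0\}$, where $x(\cdot)$ solves (1) from $y$. We are given a seed $S_0\subseteq\mathcal D$ that contains a nominal pair and on which $g_i\ge L_{\mathrm x}\mu$ for all $i\in\mathcal I_g$.

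Put $\mathcal I=\{0\}\cup\mathcal I_g$, $h(p,0)=f(p)$, and $h(p,i)=g_i(p)$. The function $h$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel $k$. An uninterrupted experiment at $p$ measures $h(p,i)$ for every $i\in\mathcal I$. The noise of each measurement is $\sigma$-sub-Gaussian conditionally on the past. As in the analysis of [1], experiments are monitored at all times $t\ge0$.

## III. Preliminaries

**Gaussian processes.** The set $\mathcal D\times\mathcal I$ has a finite number $N$ of points $\zeta$. Projecting onto the span of the functions $k(\zeta,\cdot)$, we can write $k(\zeta,\zeta')=\phi(\zeta)^\top\phi(\zeta')$ and $h(\zeta)=\theta^\top\phi(\zeta)$, with vectors in $\mathbb R^N$ and $\|\theta\|_2\le B$.

Let $(\zeta_s,Y_s)$ be the measurements from the first $n$ iterations, and let $\lambda>0$ be the noise variance of the Gaussian process model. With $V_n=\lambda I+\sum_s\phi(\zeta_s)\phi(\zeta_s)^\top$, the posterior mean and variance in weight-space form [10] are

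$$\hat h_n(\zeta)=\phi(\zeta)^\top V_n^{-1}\sum_s\phi(\zeta_s)Y_s,\qquad \sigma_n^2(\zeta)=\lambda\,\phi(\zeta)^\top V_n^{-1}\phi(\zeta).$$

The information capacity $\gamma_m$ is the maximum of $\frac12\ln\det\big(I+\lambda^{-1}\sum_{s=1}^m\phi(\zeta_s)\phi(\zeta_s)^\top\big)$ over all $\zeta_1,\dots,\zeta_m$. It is nondecreasing in $m$. The matrix has $N$ eigenvalues, each of size $O(m)$, so $\gamma_m=O(\ln m)$.

**Confidence bounds.** For $\delta\in(0,1)$, let

$$\beta_n^{1/2}=B+c\,\sigma\sqrt{\gamma_{(n-1)|\mathcal I|}+1+\ln(1/\delta)},\qquad c=\max\{4,\sqrt{2/\lambda}\}. \tag{3}$$

Set $l_0=L_{\mathrm x}\mu$ on $S_0\times\mathcal I_g$, $l_0=-\infty$ elsewhere, and $u_0=\infty$. For $n\ge1$, define

$$l_n=\max\{l_{n-1},\hat h_{n-1}-\beta_n^{1/2}\sigma_{n-1}\},\qquad u_n=\min\{u_{n-1},\hat h_{n-1}+\beta_n^{1/2}\sigma_{n-1}\},$$

and the width $w_n=u_n-l_n$. All guarantees will hold on the single event

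$$l_n\le h\le u_n\quad\text{on }\mathcal D\times\mathcal I\text{ for all }n. \tag{4}$$

## IV. Globally Safe Optimization

We first recall the algorithm, then state its guarantees, and finally compare our conventions with those of [1].

### A. Global Optimization Framework

**Set definitions.** For $S\subseteq\mathcal D$, let $P(S)$ be the set of grid states that occur in pairs of $S$. The *interior* of $S$ is

$$S^\circ=\{y\in P(S):\ [x]_\mu\in P(S)\text{ for all }x\in\mathcal X\text{ with }\|x-y\|<2\mu\}.$$

The *border* of [1] is $\partial S=P(S)\setminus S^\circ$. Directly from the definition,

$$T\subseteq S\ \Longrightarrow\ T^\circ\subseteq S^\circ. \tag{5}$$

For pairs $p=(a,y)$ and $p'=(a',y')$, write

$$d(p,p')=L_{\mathrm a}\|a-a'\|+L_{\mathrm x}(\|y-y'\|+\mu).$$

Iteration $n$ starts with the safe set $S_{n-1}$. Its expanders and maximizers are

$$\begin{aligned}
G_n&=\{p\in S_{n-1}:\ u_n(p,i)\ge d(p,p')\text{ for some }i\in\mathcal I_g,\ p'\in\mathcal D\setminus S_{n-1}\},\\
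M_n&=\{\text{nominal }p\in S_{n-1}:\ u_n(p,0)\ge l_n(p',0)\text{ for all nominal }p'\in S_{n-1}\}.
\end{aligned}$$

Given a tolerance $\epsilon>0$, the three stages have the following candidates.

- **S1.** Nominal pairs $p\in G_n\cup M_n$ with $w_n(p,i)>\epsilon$ for some $i\in\mathcal I$.
- **S2.** Pairs $p\in G_n$ with $w_n(p,i)>\epsilon$ for some $i\in\mathcal I_g$.
- **S3.** Pairs $(a,y)\notin S_{n-1}$ with $y\in P(S_{n-1})$ for which no interruption is on record.

GoSafe takes the first stage that has a candidate and runs a candidate of largest width. Our proofs allow any candidate of that stage. If no stage has a candidate, no experiment is run.

**Experiments.** An **S3** experiment at $p$ is interrupted if $\xi(p)$ meets $\partial S_{n-1}$. Let $y$ be a border state with the smallest entrance time $\tau=\inf\{t:[x(t)]_\mu=y\}$. By continuity, $\|x(\tau)-y\|\le\mu$. From time $\tau$ on, the controller uses a backup $a'$ with $(a',y)\in S_{n-1}$. The record $(p,y)$ is stored, and no measurement is taken.

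Every iteration then performs the update

$$S_n=S_{n-1}\cup\{p\in\mathcal D:\ \forall i\in\mathcal I_g\ \exists p_i\in S_{n-1}\text{ with }l_n(p_i,i)\ge d(p_i,p)\}. \tag{6}$$

After an uninterrupted **S3** experiment, the tested pair is added to $S_n$ as well.

**Revisiting parameters.** At the end of iteration $n$, all records $(p,y)$ with $y\notin\partial S_n$ are deleted. Each remaining record therefore satisfies

$$y\in\xi(p)\cap\partial S_n. \tag{7}$$

The best guess $\hat a_n$ is the parameter of a nominal pair in $S_n$ that maximizes $l_n(\cdot,0)$.

### B. Theoretical Guarantees

We state the results with a brief outline of each argument. Complete proofs are in the appendix.

**Theorem 1.** *Under the assumptions of Sec. II and with $\beta_n$ as in (3), with probability at least $1-\delta$, every state visited in every experiment is safe.*

*Outline.* Each pair in the safe set either has margin $L_{\mathrm x}\mu$ or has its whole trace in the interior. A pair at a border state must be of the first kind, so it is a valid backup.

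The benchmark for optimality is defined by the local and global reachability operators

$$\begin{aligned}
R^{\mathrm c}_\epsilon(T)&=T\cup\{p\in\mathcal D:\ \forall i\in\mathcal I_g\ \exists p_i\in T\text{ with }g_i(p_i)-\epsilon\ge d(p_i,p)\},\\
R_\epsilon(T)&=R^{\mathrm c}_\epsilon(T)\cup\{p=(a,y)\in\mathcal D:\ y\in P(T),\ \xi(p)\cap\partial R^{\mathrm c}_\epsilon(T)=\varnothing\}.
\end{aligned}$$

The iterates of $R_\epsilon$ on $S_0$ increase within the finite set $\mathcal D$, so they reach a fixed point $\bar R_\epsilon(S_0)$. Let $n^*$ be the least positive integer with

$$n^*>|\mathcal D|\Big(2+|\mathcal X_\mu|+\frac{4\lambda\beta_{n^*}}{\epsilon^2}\Big). \tag{8}$$

It exists because $\beta_n=O(\ln n)$.

**Theorem 2.** *Under the same assumptions, with probability at least $1-\delta$, every $n\ge n^*$ satisfies $\bar R_\epsilon(S_0)\subseteq S_n$ and*

$$f(\hat a_n,x_0)\ge\max_{(a,x_0)\in\bar R_\epsilon(S_0)}f(a,x_0)-\epsilon .$$

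*Outline.* The right-hand side of (8) bounds the number of non-idle iterations up to $n^*$, so one of these iterations is idle. At that iteration, a reachable pair missing from the safe set would cause an experiment or an update, and every maximizer has width at most $\epsilon$.

**Corollary 1.** *Let $a^*$ maximize $f(\cdot,x_0)$ subject to $g_i(\cdot,x_0)\ge0$ for all $i\in\mathcal I_g$. If $\xi(a^*,x_0)$ avoids $\partial\bar R_\epsilon(S_0)$, then $(a^*,x_0)\in\bar R_\epsilon(S_0)$. Hence, with probability at least $1-\delta$, $f(\hat a_n,x_0)\ge f(a^*,x_0)-\epsilon$ for all $n\ge n^*$.*

### C. Practical Implementation

**Confidence parameter.** In [1], $c=4$. This is exactly (3) whenever $\lambda\ge1/8$, which covers the regularizer $\lambda>1$ of the bound [8, Thm. 2] on which [1] relies. The posterior in [1], however, is written with $\lambda=\sigma^2$. For that choice and small $\sigma$, Theorem 2 is false with $c=4$ (Example 1). We use the value of $c$ only to bound the probability of (4). On the event (4), all our conclusions hold for every nondecreasing sequence $\beta_n=o(n)$, including that of [1].

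**Updating the safe set.** We apply (6) in every iteration, as the proof of [1, Lem. 15] presupposes. The pseudocode of [1] lists the update only after uninterrupted experiments. Read literally, it can stall (Example 2).

**Reachability.** We let the witness $p_i$ in $R^{\mathrm c}_\epsilon$ depend on $i$, as in the appendix of [1]. The main text of [1] asks for one common witness. Our proof applies verbatim to either definition.

## V. Examples

These two examples justify the first two conventions above. The proofs do not use them.

**Example 1 ($c=4$ with small noise).** Take one state, $\mathcal A=\{1,2\}$, $S_0=\mathcal D$, $L_{\mathrm x}=0$, a single constraint $\bar g_1\equiv\sigma/2$, and rewards $\sigma/2$ and $-\sigma/2$ for parameters 1 and 2. Let the kernel matrix be $\sigma^2I$, so that $B=1$. Use independent $\mathcal N(0,\sigma^2)$ noise, $\lambda=\sigma^2$, $\epsilon=\sigma/2$, and $\delta=10^{-5}$. The capacities $\gamma_m$ do not depend on $\sigma$. With $c=4$ and $\sigma$ small, we thus have $1\le\beta_n<2$ for $n\le3$.

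One measurement $Y$ gives posterior mean $Y/2$ and standard deviation $\sigma/\sqrt2$. Break the initial tie in favor of parameter 1, and suppose its measured reward is below $-2\sigma$. Then its upper reward bound is negative, and parameter 2 is tried next. Suppose that reward is measured above $2\sigma$, so that its lower bound is positive. Parameter 1 is then never tried again, and $\hat a_n=2$ for all $n\ge3$, at a loss of $\sigma>\epsilon$. This happens with probability $\Phi(-5/2)^2>3\cdot10^{-5}>\delta$, where $\Phi$ is the standard normal distribution function.

**Example 2 (skipped updates).** Take $z=0$, $\mathcal X=[0,2]$, $\mathcal X_\mu=\{0,2\}$, $\mu=1$, $x_0=0$, and $\mathcal A=\{1,\dots,K\}$. Let $f=a/K$, $\bar g_1\equiv1$, $L_{\mathrm a}=1/3$, $L_{\mathrm x}=1/2$, $\epsilon=1/10$, and $S_0=\{(1,0)\}$. Since $d((a,0),(a+1,0))=5/6\le1-\epsilon$, the pair $(K,0)$ is reachable and has reward 1.

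Use the features $\phi(p,0)=(a/K,0)$ and $\phi(p,1)=(0,1)$, exact measurements, and $\lambda=\sigma^2$. The first update admits at most $(2,0)$. Afterward, the reward widths at $a\le2$ are at most $4\beta_1^{1/2}/K$, and the constraint widths are at most $2\sigma\beta_2^{1/2}=O(\sigma\sqrt{\ln(1/\sigma)})$. For large $K$ and small $\sigma$, only **S3** has candidates. All its experiments are interrupted because $0$ is a border state. If (6) is applied only after uninterrupted experiments, the reward of the best guess never exceeds $2/K$.

## VI. Conclusions

The optimality of GoSafe follows from two facts: the algorithm runs out of candidates, and it cannot become idle while a reachable pair is missing from its safe set. Neither fact depends on how candidates are ranked within a stage. The guarantees and the bound (8) therefore hold for any such ranking.

## References

[1] D. Baumann, A. Marco, M. Turchetta, and S. Trimpe, "GoSafe: Globally optimal safe robot learning," in *IEEE International Conference on Robotics and Automation*, 2021. Numbering refers to the extended version, arXiv:2105.13281.

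[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," in *International Conference on Machine Learning*, 2015.

[3] F. Berkenkamp, A. Krause, and A. P. Schoellig, "Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics," arXiv:1602.04450, 2016.

[4] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, and D. Baumann, "GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems," arXiv:2201.09562, 2022.

[5] D. Baumann, K. Kowalczyk, C. R. Rojas, K. Tiels, and P. Wachel, "Safety and optimality in learning-based control at low computational cost," arXiv:2505.08026, 2025.

[6] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," arXiv:2402.06562, 2024.

[7] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

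[8] S. R. Chowdhury and A. Gopalan, "On kernelized multi-armed bandits," in *International Conference on Machine Learning*, 2017.

[9] C. Fiedler, J. Menn, L. Kreisköther, and S. Trimpe, "On safety in safe Bayesian optimization," arXiv:2403.12948, 2024.

[10] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

## Appendix

We use one external result, the confidence ellipsoid for ridge regression [7, Thm. 2]. Let $\phi_1,\phi_2,\ldots\in\mathbb R^N$ be predictable, and let $Y_s=\theta^\top\phi_s+v_s$, where $\|\theta\|_2\le B$ and the noise $v_s$ is adapted and conditionally $\sigma$-sub-Gaussian. With probability at least $1-\delta$, simultaneously for all $m\ge0$, the matrix $V=\lambda I+\sum_{s\le m}\phi_s\phi_s^\top$ and the estimate $\hat\theta=V^{-1}\sum_{s\le m}\phi_sY_s$ satisfy

$$\|V^{1/2}(\hat\theta-\theta)\|_2\le\sqrt\lambda\,B+\sigma\sqrt{\ln\det(V/\lambda)+2\ln(1/\delta)}. \tag{9}$$

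**Lemma 1.** *The event (4) has probability at least $1-\delta$. If a pair $p$ has been measured $r\ge1$ times before iteration $n$, then $w_n(p,i)\le2\sqrt{\lambda\beta_n/r}$ for all $i\in\mathcal I$.*

*Proof.* List the measurements in order, padding with $\phi_s=0$ if there are finitely many. At most $(n-1)|\mathcal I|$ of them precede iteration $n$. By (9) and the Cauchy–Schwarz inequality,

$$|\hat h_{n-1}-h|\le\Big(B+\sigma\sqrt{2/\lambda}\,\sqrt{\gamma_{(n-1)|\mathcal I|}+\ln(1/\delta)}\Big)\sigma_{n-1}\le\beta_n^{1/2}\sigma_{n-1}.$$

Together with $l_0\le h\le u_0$, this gives (4).

For the second claim, put $\phi=\phi(p,i)$ and $v=V_{n-1}^{-1}\phi$. Since $V_{n-1}\succeq r\phi\phi^\top$, we have $\phi^\top v=v^\top V_{n-1}v\ge r(\phi^\top v)^2$. Hence $\sigma_{n-1}^2(p,i)=\lambda\phi^\top v\le\lambda/r$, and the claim follows from $w_n\le2\beta_n^{1/2}\sigma_{n-1}$. ∎

From here on we assume (4), and the argument is deterministic.

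### A. Extended Proof of Theorem 1

The following lemma is the only geometric fact needed for either theorem.

**Lemma 2.** *Let $S\subseteq\mathcal D$ and $0<\tau\le\infty$. Let $x:[0,\tau)\to\mathcal X$ be continuous, with $[x(0)]_\mu\in P(S)$ and $[x(t)]_\mu\notin\partial S$ for all $t$. Then $[x(t)]_\mu\in S^\circ$ for all $t$.*

*Proof.* Suppose $\|x(s)-x(t)\|<\mu$ and $[x(t)]_\mu\in S^\circ$. Then $\|x(s)-[x(t)]_\mu\|<2\mu$, so $[x(s)]_\mu\in P(S)\setminus\partial S=S^\circ$. The roles of $s$ and $t$ can be exchanged, so the indicator of $[x(t)]_\mu\in S^\circ$ is locally constant on $[0,\tau)$. It equals 1 at $t=0$, and hence everywhere. ∎

*Proof of Theorem 1.* Call a pair $(a,y)$ *robust* if $g_i(a,y)\ge L_{\mathrm x}\mu$ for all $i\in\mathcal I_g$. By (2), running $a$ from any $x$ with $\|x-y\|\le\mu$ then visits only safe states, including $x$ itself. Seed pairs are robust. So are pairs admitted by (6), because (2) and (4) give

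$$g_i(p)\ge l_n(p_i,i)-d(p_i,p)+L_{\mathrm x}\mu\ge L_{\mathrm x}\mu .$$

Any other pair enters the safe set through an uninterrupted **S3** experiment. It contributes no new grid state. Its trace lies in the interior by Lemma 2, and remains there by (5). Thus, for the safe set $S$ at the start of any iteration:

1. Every $p\in S$ is robust or satisfies $\xi(p)\subseteq S^\circ$.
2. Every state of $P(S)$ belongs to a robust pair, so every $x$ with $[x]_\mu\in P(S)$ is safe.

By these two facts, every pair of $S$ has a safe trajectory. This covers **S1** and **S2**. In **S3**, Lemma 2 and the second fact cover all times before the interruption, or all times if there is none. The backup pair $(a',y)$ has the border state $y$ in its trace, so it is robust by the first fact. Since $\|x(\tau)-y\|\le\mu$, the experiment is also safe from time $\tau$ on. ∎

### B. Extended Proof of Theorem 2 and Corollary 1

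Recall that iteration $m$ is idle if no stage has a candidate and $S_m=S_{m-1}$. We first find such an iteration.

**Lemma 3.** *Some iteration $m\le n^*$ is idle.*

*Proof.* Each non-idle iteration up to $n^*$ is of at least one of three kinds.

- *The safe set grows.* This includes every uninterrupted **S3** experiment and happens at most $|\mathcal D|$ times.
- *An **S3** experiment is interrupted.* This creates a record $(p,y)$, which blocks $p$ in **S3** until $y$ becomes interior. By (5), $y$ is then never a border state again. No record is therefore created twice, and there are at most $|\mathcal D||\mathcal X_\mu|$ such iterations.
- *An **S1** or **S2** experiment is run.* The chosen pair has a width above $\epsilon$. By Lemma 1 and the monotonicity of $\beta_n$, it has been measured fewer than $4\lambda\beta_{n^*}/\epsilon^2$ times before. There are thus at most $|\mathcal D|(1+4\lambda\beta_{n^*}/\epsilon^2)$ such iterations.

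By (8), the total is less than $n^*$. ∎

Next, we show that an idle iteration has no reachable pair left to discover.

**Lemma 4.** *If iteration $m$ is idle and $S=S_{m-1}=S_m$, then $\bar R_\epsilon(S_0)\subseteq S$.*

*Proof.* Since $S_0\subseteq S$, it suffices to show that $T\subseteq S$ implies $R_\epsilon(T)\subseteq S$.

Suppose $p\in R^{\mathrm c}_\epsilon(T)\setminus S$, with witnesses $p_i\in T$. For each $i\in\mathcal I_g$, we have $u_m(p_i,i)\ge g_i(p_i)\ge d(p_i,p)$, so $p_i\in G_m$. As **S2** has no candidate,

$$l_m(p_i,i)\ge u_m(p_i,i)-\epsilon\ge g_i(p_i)-\epsilon\ge d(p_i,p).$$

Then (6) gives $p\in S_m=S$, a contradiction. Hence $R^{\mathrm c}_\epsilon(T)\subseteq S$.

Now suppose $p=(a,y)\in R_\epsilon(T)\setminus S$. Then $y\in P(T)$, and $\xi(p)$ avoids $\partial R^{\mathrm c}_\epsilon(T)$. Since $T\subseteq R^{\mathrm c}_\epsilon(T)\subseteq S$, Lemma 2 and (5) give

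$$\xi(p)\subseteq R^{\mathrm c}_\epsilon(T)^\circ\subseteq S^\circ .$$

By (7), there is no record for $p$. So $p$ is a candidate of **S3**, again a contradiction. ∎

*Proof of Theorem 2.* Take an idle iteration $m\le n^*$ with safe set $S$, and let $p^*$ maximize $f$ over the nominal pairs of $S$. Every nominal $p\in S$ satisfies $u_m(p^*,0)\ge f(p^*)\ge f(p)\ge l_m(p,0)$, so $p^*\in M_m$. As **S1** has no candidate, $w_m(p^*,0)\le\epsilon$.

Let $n\ge m$. Lemma 4 gives $\bar R_\epsilon(S_0)\subseteq S\subseteq S_n$. Using (4), the definition of $\hat a_n$, and $l_n\ge l_m$, we obtain

$$\begin{aligned}
f(\hat a_n,x_0)&\ge l_n((\hat a_n,x_0),0)\ge l_n(p^*,0)\ge l_m(p^*,0)\\
&\ge f(p^*)-\epsilon\ge\max_{(a,x_0)\in\bar R_\epsilon(S_0)}f(a,x_0)-\epsilon .\qquad∎
\end{aligned}$$

*Proof of Corollary 1.* Write $\bar R=\bar R_\epsilon(S_0)$. From $\bar R\subseteq R^{\mathrm c}_\epsilon(\bar R)\subseteq R_\epsilon(\bar R)=\bar R$ we get $R^{\mathrm c}_\epsilon(\bar R)=\bar R$. Since $x_0\in P(\bar R)$ and $\xi(a^*,x_0)$ avoids $\partial\bar R$, the pair $(a^*,x_0)$ lies in $R_\epsilon(\bar R)=\bar R$. Theorem 2 gives the claim. ∎
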